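# Reinforcement Learning with Transition Lookahead: Square-Root Regret with Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent with transition lookahead sees where each action would lead before choosing one. Existing regret bounds for this problem grow polynomially with the number of states. We remove this dependence in linear Markov decision processes whose lookahead outcomes are drawn independently. The Bellman backup is an expected maximum, which is nonlinear in the features, and linearizing it can require exponentially many dimensions. Building on a truncation idea from distributionally robust reinforcement learning, we run one linear regression for each value level. With one step of lookahead, our polynomial-time algorithm has regret $\tilde O(\sqrt{d^3H^5K})$, where $d$ is the feature dimension, $H$ the horizon and $K$ the number of episodes. The number of actions $A$ enters only through logarithms, and no coverage condition is needed. For lookahead used in batches of depth at most $L$, the bound grows by a factor $L^2$, although a batch can contain $A^L$ paths. We also show that regret can be linear if the outcomes are only pairwise independent.

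## 1 INTRODUCTION

In the usual model of reinforcement learning (RL), an agent commits to an action and then observes its outcome. In many applications the order is reversed. A vehicle sees the traffic on each outgoing road before turning. A search procedure samples several continuations from a simulator and keeps the most promising one. Such an agent has *transition lookahead*. It still has to learn, because the worth of a candidate state depends on unknown future dynamics and on the choices that future lookahead will offer.

Merlis (2024) gave regret bounds against the best policy with one step of lookahead. For deeper lookahead, optimal planning is NP-hard (Pla et al., 2025). Merlis (2026) therefore studied *adaptive batching policies*, which choose a depth, inspect all paths of that depth, and follow one to its end. These regret guarantees are tabular, and they are vacuous when states rarely repeat.

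Without lookahead, large state spaces can be handled by the linear MDP model (Jin et al., 2020). Three obstacles prevent a direct extension. First, the backup is the expected maximum of several draws, so it is not linear in the features. Second, that maximum can be decided by events of probability $1/A$, or $A^{-L}$ in a tree, which an unweighted regression estimates too coarsely. Third, the value functions are described by curves rather than finitely many parameters, so the usual covering argument loses a power of $K$. We therefore ask:

> *Can an agent learn to exploit transition lookahead in a linear MDP with $\sqrt K$ regret and no polynomial dependence on the number of states or actions?*

Our starting point is the work of Liu and Xu (2024) on distributionally robust MDPs. Their total-variation backup is also nonlinear, but it depends on the transition law only through expectations of the truncations $[V]_\alpha=\min\{V,\alpha\}$. Each truncation level is an ordinary linear regression. Moreover, a difference of backups is dominated by an expectation under the dynamics that the learner experiences, so errors add across steps. Lookahead has the same two properties. Since $\max\{y,\alpha\}=y+\alpha-[y]_\alpha$, each candidate enters through a truncation, at a level set by its best competitor.

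**Our contributions** are the following.

- We give a polynomial-time algorithm, Tail-LSVI, with regret $\tilde O(\sqrt{d^3H^5K})$ against the best one-step lookahead policy. To our knowledge, this is the first regret bound for transition lookahead that does not depend on the number of states.
- Against the best batching policy of depth at most $L$, the same algorithm has regret $\tilde O(L^2\sqrt{d^3H^5K})$. The size of the lookahead tree enters only through its logarithm.
- Our analysis uses no covering of value functions. Each regression target is frozen before its data arrive, and a volume argument shows that a target becomes outdated only $\tilde O(dH)$ times at each level.
- We show that the $\sqrt K$ rate is optimal and that our independence assumption cannot be weakened to pairwise independence.

## 2 RELATED WORK

**RL with lookahead.** For one-step transition lookahead with $S$ states, the bound of Merlis (2024) has leading term $\tilde O(\sqrt{H^2SK}(\sqrt H+\sqrt A))$. Merlis (2026) introduced adaptive batching and its Bellman equation. Pla et al. (2026) study near-optimal policies with multi-step lookahead in finite discounted MDPs. The results of Merlis allow dependent outcomes and are sharper than ours on small state spaces. Theorem 5.4 shows that linear marginals alone cannot accommodate such dependence on large ones.

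**Linear MDPs.** Without lookahead, LSVI-UCB has regret $\tilde O(\sqrt{d^3H^4K})$ (Jin et al., 2020), and He et al. (2023) attain the optimal leading term $\tilde O(d\sqrt{H^3K})$. Both analyses cover a parametric class of value functions. We borrow variance and uncertainty weighting from Zhou et al. (2021) and Zhou and Gu (2022), decreasing value estimates from He et al. (2023), and the $(1+1/H)$ recursion from Azar et al. (2017). Zanette and Wainwright (2022) use frozen targets together with policy replay. Starting a new learner in every round is a device from adaptive regret (Hazan and Seshadhri, 2009).

**Nonlinear backups.** Liu and Xu (2024) regress truncated values in order to evaluate a dual formula for each latent factor. Outside the tabular case, their explicit rate assumes that every policy covers the features. Our backup does not require the factors to be identified, so we need no such condition. Ruszczyński and Zhang (2026) apply regression to risk measures of a mini-batch of successors. There the mini-batch defines the objective, whereas our agent chooses among the successors.

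**Maxima of independent variables.** Chen et al. (2016) use optimistic distribution functions for bandits with an expected-maximum reward. Merlis and Mannor (2019) and Vial et al. (2022) use variance information to remove the number of factors from bounds involving $1-\prod_i(1-x_i)$. Lemma D.1(a) is a version of their idea. Those problems have a single stage and fixed regression targets.

## 3 LINEAR MDP WITH TRANSITION LOOKAHEAD

### 3.1 Preliminaries

We consider an episodic MDP with a standard Borel state space $\mathcal S$, a set $\mathcal A$ of $A$ actions, horizon $H$ and unknown kernels $P_h$. The rewards $r_h(s,a)\in[0,1]$ are known and need not be linear. All functions are measurable. We write $[\mathbb P_hf](s,a)=\int f\,dP_h(\cdot|s,a)$, $x_+=\max\{x,0\}$ and $\|x\|_M^2=x^\top Mx$.

**Assumption 3.1 (Linear MDP).** There are known features $\phi(s,a)\in\mathbb R^d$ with $\|\phi(s,a)\|_2\le1$ and unknown vectors $\mu_h$ of signed measures such that
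$$P_h(\cdot|s,a)=\langle\phi(s,a),\mu_h(\cdot)\rangle.$$
Moreover, $\|\int f\,d\mu_h\|_2\le\sqrt d$ for every $f:\mathcal S\to[0,1]$.

This includes the model of Liu and Xu (2024), in which $\phi$ lies in the simplex and the coordinates of $\mu_h$ are probability measures.

### 3.2 The Lookahead Protocol

A *tree of depth $\ell$ rooted at $(h,s)$* has a root at step $h$ with state $s$. A node at step $h'<h+\ell$ with state $x$ has one outgoing edge for each action $a$. This edge carries reward $r_{h'}(x,a)$ and leads to a node at step $h'+1$ whose state has law $P_{h'}(\cdot|x,a)$. For a node $v$, let $s_v$ be its state and $R_v$ the reward along the path from the root to $v$.

Fix a maximal depth $L\le H$ and put $L_h=\min\{L,H-h+1\}$. An episode is a sequence of batches. In a batch that starts at $(h,s)$, the agent chooses $\ell\in[L_h]$, observes a fresh tree of depth $\ell$, and selects a leaf $v$. It collects $R_v$ and continues from $(h+\ell,s_v)$.

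**Assumption 3.2 (Independent draws).** Given the past and the nodes of a tree up to some step, the states of its nodes at the next step are mutually independent, with the laws specified above.

Thus every edge is a separate draw, as with a simulator, even when two branches meet in the same state. For $L=1$, the protocol allows every policy that uses one-step lookahead. For $L>1$, it allows the adaptive batching policies.

### 3.3 Bellman Equation and Regret

Let $V_h^\pi(s)$ be the expected remaining reward of policy $\pi$ when a batch starts at $(h,s)$, and let $V_h^\star=\sup_\pi V_h^\pi$.

**Proposition 3.3.** We have $V_{H+1}^\star=0$ and
$$V_h^\star(s)=\max_{\ell\in[L_h]}\mathbb E\Big[\max_v\{R_v+V^\star_{h+\ell}(s_v)\}\Big],$$
where $v$ ranges over the leaves of a tree of depth $\ell$ rooted at $(h,s)$.

In episode $k$, the learner receives an arbitrary initial state $s_1^k$ and follows a policy $\pi^k$. Its regret is
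$$\mathrm{Regret}(K)=\sum_{k=1}^K\big[V_1^\star(s_1^k)-V_1^{\pi^k}(s_1^k)\big].$$

## 4 LEAST-SQUARES VALUE ITERATION ON TAIL PROBABILITIES

### 4.1 Linear Representation at Each Level

For a nonnegative vector $x$ of any length, define
$$G(x)=1-\prod_i(1-x_i)_+.$$
The function $G$ is nondecreasing. Applying it to groups of coordinates and then to the results is the same as applying it to all coordinates at once.

For $t\in\mathbb R$ and a tree of depth $\ell$ rooted at $(h,s)$, let
$$F^\star_{h,\ell}(s,t)=\Pr\Big(\max_v\{R_v+V^\star_{h+\ell}(s_v)\}>t\Big).$$
In particular, $F^\star_{h,0}(s,t)=\mathbf 1\{V_h^\star(s)>t\}$.

**Proposition 4.1.** For $\ell\in[L_h]$, let $z^\star_{h,\ell}(t)=\int F^\star_{h+1,\ell-1}(s',t)\,\mu_h(ds')$. Then
$$F^\star_{h,\ell}(s,t)=G\Big(\big(\langle\phi(s,a),z^\star_{h,\ell}(t-r_h(s,a))\rangle\big)_{a\in\mathcal A}\Big),\qquad V_h^\star(s)=\max_{\ell\in[L_h]}\int_0^HF^\star_{h,\ell}(s,t)\,dt.$$

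For $\ell=1$ we have $\int_0^\alpha z^\star_{h,1}(t)\,dt=\int[V^\star_{h+1}]_\alpha\,d\mu_h$. This is the curve of truncated expectations used by Liu and Xu (2024). We estimate its slope at each level and apply the nonlinear map $G$ afterwards.

**Remark 4.2.** No small feature map makes the backup itself linear. Let the coordinates of $\mu_h$ be uniform distributions on disjoint intervals. Let all actions have zero reward and share a feature $\phi(s)$ that ranges over the simplex. The one-step backups of $\{0,1\}$-valued functions are $1-\langle\phi(s),w\rangle^A$ with $w\in[0,1]^d$. They span the homogeneous polynomials of degree $A$, a space of dimension $\binom{A+d-1}{A}$.

### 4.2 UCB Exploration with Frozen Targets

For a failure probability $\delta\in(0,1)$, set
$$N=A^L,\qquad\epsilon=\frac1{NK},\qquad\iota=\log\frac{4NHK}{\delta},\qquad\beta=\sqrt{30d\iota}.$$
The grid of levels is $\mathcal U=\{0,1/K,\dots,H-1/K\}$. Let $\mathcal E_h^k$ be the set of edges from step $h$ to step $h+1$ observed in episode $k$, so that $|\mathcal E_h^k|\le N$. Edge $i$ has feature $\phi_i$ and outcome $s_i'$.

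For every index $\nu=(h,\ell,u)$ with $\ell\in[L_h]$ and $u\in\mathcal U$, a new regression starts in every episode $j$. Its target is the estimate $F^j_{h+1,\ell-1}(\cdot,u)$ available at the start of episode $j$, and this target never changes. At the start of episode $m\ge j$, the regression has
$$
\begin{aligned}
\Lambda_\nu^{j,m}&=I+\sum_{\tau=j}^{m-1}\sum_{i\in\mathcal E_h^\tau}\frac{\phi_i\phi_i^\top}{U_\nu^{j,\tau}(\phi_i)},\\
\hat z_\nu^{j,m}&=(\Lambda_\nu^{j,m})^{-1}\sum_{\tau=j}^{m-1}\sum_{i\in\mathcal E_h^\tau}\frac{\phi_i\,F^j_{h+1,\ell-1}(s_i',u)}{U_\nu^{j,\tau}(\phi_i)},\\
U_\nu^{j,m}(x)&=\langle x,\hat z_\nu^{j,m}\rangle_++\beta\|x\|_{(\Lambda_\nu^{j,m})^{-1}}+\epsilon.
\end{aligned}\tag{1}
$$
Episode $k$ uses the smallest upper bound obtained so far:
$$
\begin{aligned}
\bar p^k_{h,\ell}(s,a,t)&=\min\Big\{1,\ \min_{u\in\mathcal U,\,u\le t}\ \min_{1\le j\le m\le k}U^{j,m}_{(h,\ell,u)}(\phi(s,a))\Big\},\\
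F^k_{h,\ell}(s,t)&=G\big((\bar p^k_{h,\ell}(s,a,t-r_h(s,a)))_{a\in\mathcal A}\big)\qquad(\ell\ge1),\\
V_h^k(s)&=\max_{\ell\in[L_h]}\int_0^HF^k_{h,\ell}(s,t)\,dt,\qquad F^k_{h,0}(s,t)=\mathbf 1\{V_h^k(s)>t\}.
\end{aligned}\tag{2}
$$
Here $V^k_{H+1}=0$, and an empty minimum is $+\infty$. By construction, $F^k_{h,\ell}(s,t)$ lies in $[0,1]$, equals $1$ for $t<0$, and is nonincreasing in both $t$ and $k$.

**Algorithm 1 (Tail-LSVI).** For $k=1,\dots,K$:

1. Form the estimates (2). For every $\nu$, start a regression with $j=k$.
2. Receive $s_1^k$ and set $(h,s)=(1,s_1^k)$.
3. While $h\le H$:
   - Choose a depth $\ell$ attaining the maximum in $V_h^k(s)$ and observe the tree.
   - Select a leaf $v$ maximizing $R_v+V^k_{h+\ell}(s_v)$ and set $(h,s)=(h+\ell,s_v)$.
4. Update all regressions by (1).

**Remark 4.3.** The variance of a label in $[0,1]$ is at most its mean. Hence $U$ serves both as an optimistic prediction and as a variance bound, which lets the regression resolve probabilities of order $1/N$. An old regression has more data, while a young one has a better target. The minimum in (2) lets the analysis choose between them separately at each level.

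**Remark 4.4.** The algorithm stores $O(H^2LK^3)$ pairs $(\hat z,\Lambda)$. Evaluating (2) needs no recursion over steps, and $F^k_{h,\ell}(s,\cdot)$ is a step function with at most $AHK$ jumps. The number of arithmetic operations is therefore $\mathrm{poly}(d,A,H,K)$ times the number of edges observed.

## 5 MAIN THEORETICAL RESULTS

**Theorem 5.1.** Under Assumptions 3.1 and 3.2, with probability at least $1-\delta$, Algorithm 1 satisfies
$$\mathrm{Regret}(K)\le C\sqrt{d^3H^5LK\,\iota^3},\qquad\iota=\log\frac{4A^LHK}{\delta},$$
where $C$ is an absolute constant.

Since $\iota\le L\log(4AHK/\delta)$, the bound is $\tilde O(L^2\sqrt{d^3H^5K})$, where $\tilde O$ hides powers of $\log(AHK/\delta)$. Setting $L=1$ gives our first corollary.

**Corollary 5.2.** With one-step lookahead, Tail-LSVI uses $\mathrm{poly}(d,A,H,K)$ operations and has regret $\tilde O(\sqrt{d^3H^5K})$ against the best policy that uses the lookahead.

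Taking $n$ identical actions gives the second.

**Corollary 5.3.** Suppose that at each step a linear proposal kernel generates $n$ independent candidate states and the agent keeps one. The regret against the best selection rule is $O(\sqrt{d^3H^5K\log^3(4nHK/\delta)})$ with probability at least $1-\delta$.

The next result addresses the rate and the role of independence.

**Theorem 5.4.** Let $L=1$ and $H\ge3$, and fix any learner.

(a) For $2\le m\le K$, there is an instance satisfying Assumptions 3.1 and 3.2, with $A=m$ and $d=2m+2$, on which $\mathbb E[\mathrm{Regret}(K)]\ge cH\sqrt{dK}$. Here $c>0$ is an absolute constant.

(b) If Assumption 3.2 is weakened to pairwise independence, there is an instance with $d=A=3$ and $6K+3$ states on which $\mathbb E[\mathrm{Regret}(K)]\ge HK/64$. This holds even when all kernels $P_h$ are known.

**Remark 5.5.** Up to logarithms, Corollary 5.2 has the same dependence on $d$ and $K$ as LSVI-UCB without lookahead, and one extra factor $\sqrt H$. Theorem 5.4(a) shows optimality in $K$. We do not claim optimality in $d$, $H$ or $L$.

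## 6 CONCLUSION

Independent transition lookahead can be learned in linear MDPs at the $\sqrt K$ rate, with no dependence on the number of states and polylogarithmic dependence on the number of paths inspected. Regression at each truncation level handles the nonlinear backup, and frozen targets remove the need to cover the resulting value functions. The optimal powers of $d$ and $H$ remain open. For $L>1$, our benchmark is the best batching policy, and we have not addressed policies that extend their lookahead after every step.

## A PROOF OF THE PROPOSITIONS

### A.1 Proof of Proposition 3.3

We use backward induction. Later batches use fresh randomness, so after selecting leaf $v$ a policy earns at most $V^\star_{h+\ell}(s_v)$ in conditional expectation. This gives the upper bound. It is attained by choosing a maximizing depth and a maximizing leaf, and continuing in the same way. ∎

### A.2 Proof of Proposition 4.1

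The best leaf below action $a$ has total value greater than $t$ with probability
$$[\mathbb P_hF^\star_{h+1,\ell-1}(\cdot,t-r_h(s,a))](s,a)=\langle\phi(s,a),z^\star_{h,\ell}(t-r_h(s,a))\rangle.$$
The subtrees below different actions are independent, which gives the first identity. The value of the best leaf lies in $[0,H]$, so the second follows from Proposition 3.3 by integrating its tail. ∎

## B PROOF OF THE MAIN RESULTS

**Notation.** Let $\mathcal F_k$ contain the history before episode $k$ and the state $s_1^k$. We regard each tree as generated one step at a time. This does not change the process, because the agent makes no decision until the tree is complete.

For $\bullet\in[K]\cup\{\star\}$ and $\nu=(h,\ell,u)$, put
$$p^\bullet_{h,\ell}(s,a,t)=[\mathbb P_hF^\bullet_{h+1,\ell-1}(\cdot,t)](s,a),\qquad z_\nu^\bullet=\int F^\bullet_{h+1,\ell-1}(s',u)\,\mu_h(ds').$$
Thus $p^\bullet_{h,\ell}(s,a,u)=\langle\phi(s,a),z_\nu^\bullet\rangle$. Since $U\ge\epsilon$, the eigenvalues of every Gram matrix are at most $1+K^2N^2$. Hence
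$$\log\det\Lambda_\nu^{j,m}\le2d\iota\qquad(m\le K+1).\tag{3}$$

Let $\mathcal C_k\in\mathcal F_k$ be the event that
$$\|\hat z_\nu^{j,m}-z_\nu^j\|_{\Lambda_\nu^{j,m}}\le\beta\quad\text{for all $\nu$ and all }j\le m\le k.$$
On $\mathcal C_k$, for these indices and every feature $\phi=\phi(s,a)$,
$$0\le U_\nu^{j,m}(\phi)-\langle\phi,z_\nu^j\rangle\le2\beta\|\phi\|_{(\Lambda_\nu^{j,m})^{-1}}+\epsilon.\tag{4}$$

The analysis follows one regression $j_\nu(k)$ for each $\nu$. Set $j_\nu(1)=1$. For $k>1$, keep $j_\nu(k)=j_\nu(k-1)$ if this index $j$ satisfies
$$\langle\phi,z_\nu^j-z_\nu^k\rangle\le\frac1H\big(\langle\phi,z_\nu^k-z_\nu^\star\rangle+\epsilon\big)\quad\text{for every feature }\phi.\tag{5}$$
Otherwise set $j_\nu(k)=k$. The index $j_\nu(k)$ is $\mathcal F_k$-measurable, and the algorithm does not need to know it.

Let $\ell_h^k$ be the number of steps from $h$ to the end of the batch containing $\mathcal E_h^k$. With $j=j_\nu(k)$, define
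$$X_\nu^k=\sum_{i\in\mathcal E_h^k}\frac{\|\phi_i\|^2_{(\Lambda_\nu^{j,k})^{-1}}}{U_\nu^{j,k}(\phi_i)},\qquad Z_h^k=\frac1K\sum_{u\in\mathcal U}\min\{1,X^k_{(h,\ell_h^k,u)}\}\in[0,H].$$

### B.1 Proof of Theorem 5.1

The proof rests on four lemmas, established in Appendix C.

**Lemma B.1 (Concentration).** $\Pr(\mathcal C_K)\ge1-\delta/2$.

**Lemma B.2 (Optimism).** On $\mathcal C_k$, we have $F^k_{h,\ell}\ge F^\star_{h,\ell}$ and $V_h^k\ge V_h^\star$ for all $h$ and $\ell$. Consequently, (5) holds with $j=j_\nu(k)$ for every $\nu$.

**Lemma B.3 (Total uncertainty).** On $\mathcal C_K$, we have $\sum_{k,h}Z_h^k\le12LH^3d^2\iota^2$.

**Lemma B.4 (Error in one episode).** On $\mathcal C_k$,
$$V_1^k(s_1^k)-V_1^{\pi^k}(s_1^k)\le3\sum_{h=1}^H\mathbb E[\Gamma_h^k\mid\mathcal F_k],\qquad\Gamma_h^k=14\beta\sqrt{HZ_h^k}+\frac{9H}{\sqrt K}.$$

*Proof of Theorem 5.1.* Let $\xi_k=H^{-2}\sum_hZ_h^k\in[0,1]$. Since $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp\sum_{k\le m}(\frac12\mathbb E[\xi_k|\mathcal F_k]-\xi_k)$ is a supermartingale. By Markov's inequality, with probability at least $1-\delta/2$,
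$$\sum_k\mathbb E[\xi_k|\mathcal F_k]\le2\sum_k\xi_k+2\iota.$$
By Lemma B.1, this event and $\mathcal C_K$ hold together with probability at least $1-\delta$. On their intersection, Lemma B.3 gives
$$\sum_{k,h}\mathbb E[Z_h^k|\mathcal F_k]\le26LH^3d^2\iota^2.$$
Lemmas B.2 and B.4, Jensen's inequality and Cauchy–Schwarz now yield
$$\mathrm{Regret}(K)\le42\beta\sqrt{H^2K\cdot26LH^3d^2\iota^2}+27H^2\sqrt K.$$
Substituting $\beta=\sqrt{30d\iota}$ proves the theorem. ∎

### B.2 Proof of Theorem 5.4

Both constructions have an initial state $s_0$, intermediate states visited at step 2, and absorbing states $s_g$ and $s_f$. The reward is $1$ at $s_g$ and $0$ elsewhere. The features lie in the simplex and the coordinates of $\mu_h$ are probability measures, so Assumption 3.1 holds.

*Part (a).* Action $i\in[m]$ leads from $s_0$ to $x_i$ with certainty. At $x_i$, action 1 leads to $s_g$ with probability $\theta_i$ and to $s_f$ otherwise. All other actions lead to $s_f$. There are $2m+2$ transition laws, and we use one-hot features for them.

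An episode that visits $x_i$ reveals one Bernoulli($\theta_i$) sample and has regret at least $(H-2)(\max_j\theta_j-\theta_i)$. For $K\ge m\ge2$, every learner has expected regret at least $c'\sqrt{mK}$ on some $m$-armed Bernoulli bandit, for an absolute $c'>0$ (Auer et al., 2002). The claim follows from $H-2\ge H/3$ and $m\ge d/3$.

*Part (b).* There are $6K$ intermediate states. At $s_0$, the three actions lead to independent uniform intermediate states. At an intermediate state, each action leads to $s_g$ or $s_f$ with probability $1/2$. These kernels are mixtures of three measures: the uniform law on intermediate states and the point masses at $s_g$ and $s_f$. Hence $d=3$.

Give each intermediate state $x$ an independent uniform bit $b_x$. At $x$, draw the three indicators of reaching $s_g$ uniformly from the vectors in $\{0,1\}^3$ with parity $b_x$. They are pairwise independent. At least one equals $1$ with probability $(3+b_x)/4$, so
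$$V_2^\star(x)=(H-2)(3+b_x)/4.$$

In any episode, the three candidates at $s_0$ are distinct and previously unvisited with probability at least $1-3K/(6K)=1/2$. In that case their bits are independent and uniform given the learner's observations. The selected bit has mean $1/2$, while the largest has mean $7/8$. In every other case, the selected candidate is no better than the best one. The expected regret per episode is therefore at least
$$\frac12\cdot\frac38\cdot\frac{H-2}4\ge\frac H{64}.$$
Some fixed choice of the bits has at least the average total regret. ∎

## C PROOF OF TECHNICAL LEMMAS

### C.1 Proof of Lemma B.1

Fix $\nu$ and $j$, and condition on $\mathcal F_j$. Then the target and $z=z_\nu^j$ are fixed. List the samples of this regression in order as $(x_n,y_n)$, and let $\sigma_n^2$ be the corresponding denominator in (1). Pad the list to length $KN$ with $x_n=0$, $y_n=0$ and $\sigma_n^2=\epsilon$.

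Write $\mathbb E_n$ for expectation given everything generated before the $n$th outcome. This includes $x_n$ and $\sigma_n$. By Assumption 3.2, $\mathbb E_ny_n=\langle x_n,z\rangle$. Since $y_n\in[0,1]$, the noise $\eta_n=y_n-\langle x_n,z\rangle$ satisfies $|\eta_n|\le1$ and $\mathbb E_n\eta_n^2\le\langle x_n,z\rangle$.

Let $\hat z_n$ and $\Lambda_n$ be the estimate and Gram matrix after $n$ samples. Define
$$Q_n=\|\hat z_n-z\|_{\Lambda_n}^2,\qquad q_n=\|x_n\|^2_{\Lambda_{n-1}^{-1}},\qquad b_n=\langle x_n,\hat z_{n-1}-z\rangle.$$
Then $Q_0\le d$. The quantity $Q_n$ is the weighted ridge objective at $z$ minus its minimum. Sample $n$ increases the objective at $z$ by $\eta_n^2/\sigma_n^2$, and it increases the minimum by $(\eta_n-b_n)^2/(\sigma_n^2+q_n)$. Therefore
$$Q_n-Q_{n-1}=\underbrace{\frac{\eta_n^2q_n}{\sigma_n^2(\sigma_n^2+q_n)}}_{I_n}+\underbrace{\frac{2\eta_nb_n-b_n^2}{\sigma_n^2+q_n}}_{J_n}.$$

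Let $\tau$ be the first $n$ with $Q_n>\beta^2$, and consider $n\le\tau$. The confidence bound held at the start of the current episode, and the Gram matrix has only grown since then. Hence
$$\sigma_n^2\ge\langle x_n,z\rangle\ge\mathbb E_n\eta_n^2,\qquad\sigma_n^2\ge\beta\sqrt{q_n}\ge|b_n|.$$
It follows that $0\le I_n\le q_n/\sigma_n^4\le1$ and
$$\mathbb E_nI_n\le\frac{q_n}{\sigma_n^2+q_n}\le\log(1+q_n/\sigma_n^2).$$
Using $e^{x/4}\le1+x/2$ on $[0,1]$, we obtain $\mathbb E_ne^{I_n/4}\le(1+q_n/\sigma_n^2)^{1/2}$.

Next put $c_n=b_n/(\sigma_n^2+q_n)$. Then $|c_n|\le1$ and $J_n\le2c_n\eta_n-c_n^2\sigma_n^2$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
$$\mathbb E_ne^{J_n/4}\le e^{-c_n^2\sigma_n^2/4}(1+c_n^2\sigma_n^2/4)\le1.$$
By Cauchy–Schwarz,
$$\mathbb E_ne^{(Q_n-Q_{n-1})/8}\le(1+q_n/\sigma_n^2)^{1/4}=(\det\Lambda_n/\det\Lambda_{n-1})^{1/4}.$$

Thus $e^{(Q_{n\wedge\tau}-Q_0)/8}(\det\Lambda_{n\wedge\tau})^{-1/4}$ is a supermartingale starting at $1$. If $\tau\le KN$, then by (3) the logarithm of its final value exceeds $(\beta^2-d)/8-d\iota/2\ge3\iota$. This has probability at most $e^{-3\iota}\le\delta/(2H^3K^2)$. A union bound over the at most $H^3K^2$ pairs $(\nu,j)$ completes the proof. ∎

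### C.2 Proof of Lemma B.2

Let $u\in\mathcal U$ with $u\le t$, and let $j\le m\le k$. By (4) and the monotonicity of $F^k$ in $k$ and $t$,
$$U^{j,m}_{(h,\ell,u)}(\phi(s,a))\ge p^j_{h,\ell}(s,a,u)\ge p^k_{h,\ell}(s,a,t).$$
Hence $\bar p^k_{h,\ell}\ge p^k_{h,\ell}$.

The claim holds at step $H+1$. If it holds at step $h+1$, then $\bar p^k_{h,\ell}\ge p^k_{h,\ell}\ge p^\star_{h,\ell}$. Proposition 4.1 gives $F^k_{h,\ell}\ge F^\star_{h,\ell}$ for $\ell\ge1$. This implies $V_h^k\ge V_h^\star$, and then $F^k_{h,0}\ge F^\star_{h,0}$.

Finally, (5) holds by definition when $j_\nu(k)<k$. When $j_\nu(k)=k$, its left side is zero and its right side is positive. ∎

### C.3 Proof of Lemma B.3

Fix $\nu$ and let $g_k=z_\nu^k-z_\nu^\star$. By Lemma B.2, for every feature $\phi$, the sequence $\langle\phi,g_k\rangle$ is nonincreasing and lies in $[0,1]$. By Lemma D.2, the number of intervals on which $j_\nu(\cdot)$ is constant is at most
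$$1+2Hd\log(1+1/\epsilon)\le3Hd\iota.$$

Consider the interval on which $j_\nu(k)=j$. Since $\det(I+M)\ge1+\operatorname{tr}M$ for $M\succeq0$,
$$\det\Lambda_\nu^{j,k+1}\ge(1+X_\nu^k)\det\Lambda_\nu^{j,k}.$$
Also $\min\{1,x\}\le2\log(1+x)$ for $x\ge0$. By (3), the sum of $\min\{1,X_\nu^k\}$ over this interval is at most $4d\iota$. Therefore
$$\sum_{k=1}^K\min\{1,X_\nu^k\}\le12Hd^2\iota^2.$$
Summing over the at most $H^2LK$ indices $\nu$ and dividing by $K$ proves the lemma. ∎

### C.4 Proof of Lemma B.4

Fix $k$ and work on $\mathcal C_k$. At step $h$, abbreviate $\ell=\ell_h^k$, $Z=Z_h^k$ and $X_u=X^k_{(h,\ell,u)}$. For an edge $i\in\mathcal E_h^k$, let $R_i\ge0$ be the reward from the root of its batch to the end of that edge. We write $p(i,t)$ for a function $p_{h,\ell}$ evaluated at the state and action of edge $i$. Define the monotone functional
$$\Psi(p)=\int_0^HG\big((p(i,t-R_i))_{i\in\mathcal E_h^k}\big)\,dt.$$
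We first prove
$$\Psi(\bar p^k)\le\Psi(p^k)+\frac1H\big(\Psi(p^k)-\Psi(p^\star)\big)+\Gamma_h^k.\tag{6}$$

*Step 1: skip poorly estimated levels.* Call $u\in\mathcal U$ good if $X_u\le1$. At most $KZ$ levels are not good. For $t\in[0,H)$, let $u(t)$ be the largest good level that is at most $t$, or $-1/K$ if there is none. For $t<0$, let $u(t)=t$. In all cases,
$$t-Z-1/K\le u(t)\le t.\tag{7}$$
When $u=u(t)\ge0$, put $\nu=(h,\ell,u)$ and $j=j_\nu(k)$, and define
$$U(i,t)=U_\nu^{j,k}(\phi_i),\quad p^{\rm old}(i,t)=p^j(i,u),\quad\tilde p(i,t)=p^k(i,u),\quad\tilde p^\star(i,t)=p^\star(i,u).$$
When $u(t)<0$, set all four equal to $1$. By (2), $\bar p^k\le U$.

*Step 2: estimation error.* Let $D(i,t)=(U(i,t)-p^{\rm old}(i,t))^2/U(i,t)$, which vanishes when $u(t)<0$. Otherwise, (4) and $U\ge\epsilon$ give
$$\sum_iD(i,t)\le8\beta^2X_{u(t)}+2N\epsilon\le8\beta^2\min\{1,X_{\lfloor Kt\rfloor/K}\}+\frac2K.$$
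For the last inequality, either $\lfloor Kt\rfloor/K$ is good and equals $u(t)$, or the minimum is $1$.

Apply Lemma D.1(a) and Cauchy–Schwarz, and then change variables separately for each edge:
$$
\begin{aligned}
\Psi(U)-\Psi(p^{\rm old})&\le4\int_0^H\Big(\sum_iD(i,t-R_i)\Big)^{1/2}dt\le4\Big(H\sum_i\int_0^HD(i,t)\,dt\Big)^{1/2}\\
&\le4\sqrt{8\beta^2HZ+2H^2/K}\le12\beta\sqrt{HZ}+6H/\sqrt K.
\end{aligned}
$$

*Step 3: outdated targets.* Lemma B.2 gives $\tilde p^\star\le\tilde p$ and $p^{\rm old}\le\tilde p+(\tilde p-\tilde p^\star+\epsilon)/H$. Integrating Lemma D.1(b) with $\lambda=1/H$ yields
$$\Psi(p^{\rm old})\le\Big(1+\frac1H\Big)\Psi(\tilde p)-\frac1H\Psi(\tilde p^\star)+\frac1K.$$
By (7), $\tilde p^\star\ge p^\star$ and $\tilde p(i,t)\le p^k(i,t-Z-1/K)$. The shift is the same for every edge, and the integrand of $\Psi$ lies in $[0,1]$. Hence
$$\Psi(\tilde p^\star)\ge\Psi(p^\star),\qquad\Psi(\tilde p)\le\Psi(p^k)+Z+1/K.$$
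The additive errors in Steps 2 and 3 total at most $12\beta\sqrt{HZ}+6H/\sqrt K+2Z+3/K$. Since $Z\le\sqrt{HZ}$ and $\beta\ge1$, this is at most $\Gamma_h^k$. This proves (6).

*Step 4: propagate the error.* Let $Y$ be the total reward of the episode. Let $\mathcal G_h$ contain everything generated before the outcomes of $\mathcal E_h^k$, and let $C_h$ be the reward collected before their batch. Define
$$M_h=C_h+\Psi(\bar p^k),\qquad M_{H+1}=Y,$$
where $\Psi$ is the functional for step $h$. Grouping the edges by their starting nodes $v$ gives
$$M_h=C_h+\int_0^HG\big((F^k_{h,\ell}(s_v,t-R_v))_v\big)\,dt.\tag{8}$$
If a batch starts at $(h,s)$, the choice of depth makes this equal to $C_h+V_h^k(s)$. In particular, $M_1=V_1^k(s_1^k)$.

We claim that
$$M_{h+1}\ge C_h+\int_0^HG\big((F^k_{h+1,\ell-1}(s_i',t-R_i))_i\big)\,dt.$$
For $\ell\ge2$, this is (8) at step $h+1$. For $\ell=1$, the integral is at most $\max_i\{R_i+V^k_{h+1}(s_i')\}$, which equals $M_{h+1}-C_h$ by the choice of leaf.

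The function $G$ is multilinear on the unit cube, and the outcomes are independent given $\mathcal G_h$. Taking expectations therefore gives
$$\mathbb E[M_{h+1}|\mathcal G_h]\ge C_h+\Psi(p^k).\tag{9}$$
By independence of the subtrees, $\Psi(p^\star)$ is the conditional expectation of $\max_v\{R_v+V^\star_{h+\ell}(s_v)\}$ over the leaves of the current batch. No policy can earn more from the start of that batch, so
$$\mathbb E[Y|\mathcal G_h]\le C_h+\Psi(p^\star).\tag{10}$$

Put $\Delta_h=M_h-\mathbb E[Y|\mathcal G_h]$, with $\Delta_{H+1}=0$. By (9) and (10),
$$\Psi(p^k)-\Psi(p^\star)\le C_h+\Psi(p^k)-\mathbb E[Y|\mathcal G_h]\le\mathbb E[\Delta_{h+1}|\mathcal G_h].$$
Together with (6), this gives
$$\Delta_h\le(1+1/H)\,\mathbb E[\Delta_{h+1}|\mathcal G_h]+\Gamma_h^k.$$
The lemma follows by iterating, since $(1+1/H)^H\le3$ and $\Delta_1=V_1^k(s_1^k)-V_1^{\pi^k}(s_1^k)$. ∎

## D PROOF OF SUPPORTING LEMMAS

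**Lemma D.1.** Let $x\in[0,1]^n$.

(a) If $y\ge x$ has positive entries, then $G(y)-G(x)\le4\sqrt D$, where $D=\sum_i(y_i-x_i)^2/y_i$.

(b) If $0\le x^\star\le x$ and $\lambda,\epsilon\ge0$, then
$$G\big(x+\lambda(x-x^\star+\epsilon\mathbf 1)\big)\le G(x)+\lambda\big(G(x)-G(x^\star)\big)+\lambda n\epsilon.$$

*Proof.* For (a), we may assume $D\le1$. Let $m=\sum_ix_i$ and $W=\sum_i(y_i-x_i)$. Changing one coordinate at a time gives
$$G(y)-G(x)\le\sum_i(y_i-x_i)\prod_{j\ne i}(1-x_j)\le e^{1-m}W.$$
By Cauchy–Schwarz, $W^2\le D(m+W)$, and so $W\le D+\sqrt{Dm}\le(1+\sqrt m)\sqrt D$. Finally, $e^{1-m}(1+\sqrt m)\le e\,(1+(2e)^{-1/2})<4$.

For (b), $G$ is 1-Lipschitz in each coordinate, so removing the $\epsilon$ term costs at most $\lambda n\epsilon$. The function
$$\theta\mapsto\prod_i\big(1-x_i^\star-\theta(x_i-x_i^\star)\big)_+$$
is a product of nonnegative, nonincreasing, convex functions, and is therefore convex. Hence $f(\theta)=G(x^\star+\theta(x-x^\star))$ is concave on $[0,\infty)$. It follows that $f(1+\lambda)\le f(1)+\lambda(f(1)-f(0))$. ∎

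**Lemma D.2.** Let $\Phi\subset\mathbb R^d$ be bounded and $\epsilon>0$. Suppose that $g_1,\dots,g_J\in\mathbb R^d$ satisfy
$$1\ge\langle\phi,g_1\rangle\ge\dots\ge\langle\phi,g_J\rangle\ge0\quad\text{for all }\phi\in\Phi.$$
Suppose also that for each $i<J$, some $\phi\in\Phi$ satisfies
$$\langle\phi,g_i-g_{i+1}\rangle>\frac1H\big(\langle\phi,g_{i+1}\rangle+\epsilon\big).$$
Then $J\le1+2Hd\log(1+1/\epsilon)$.

In Appendix C.3, this lemma is applied to the vectors $z_\nu^j-z_\nu^\star$, where $j$ runs through the successive values of $j_\nu(\cdot)$.

*Proof.* By projecting onto the span of $\Phi$, we may assume that $\Phi$ spans $\mathbb R^d$. Define the symmetric convex bodies
$$B=\{x:|\langle\phi,x\rangle|\le1\ \ \forall\phi\in\Phi\},\qquad B_i=\{x:|\langle\phi,x\rangle|\le\langle\phi,g_i\rangle+\epsilon\ \ \forall\phi\in\Phi\}.$$
They satisfy $\epsilon B\subseteq B_i\subseteq(1+\epsilon)B$.

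Fix $i<J$ and let $v=g_i-g_{i+1}$. Since $\langle\phi,v\rangle\ge0$ for every $\phi\in\Phi$, the body $B_i$ contains the Minkowski sum of $B_{i+1}$ and the segment $[-v,v]$. By the second hypothesis, $Hv\notin B_{i+1}$.

A symmetric convex set contains half the difference of any two of its points. Every chord of $B_{i+1}$ parallel to $v$ therefore has length at most $2H\|v\|_2$. Adding the segment lengthens each such chord by $2\|v\|_2$. By Fubini's theorem,
$$\operatorname{vol}(B_i)\ge(1+1/H)\operatorname{vol}(B_{i+1}).$$
Thus $(1+1/H)^{J-1}\le(1+1/\epsilon)^d$. The claim follows from $\log(1+1/H)\ge1/(2H)$. ∎
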